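# Convergence in Simulated Evolution Algorithms with Noisy Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** François proved that his simulated evolution algorithms concentrate on the unique minimum of a function on a finite set, when costs are exact and mutations vanish. We extend this theorem to costs observed with independent, identically distributed additive errors. With a constant mutation probability, the selected solution concentrates on the minimum of every such function as the population grows if and only if the lower tail of the noise satisfies Gnedenko's condition. With a cost-dependent mutation probability, that condition is not needed. The original theorem then holds unchanged if the noise is bounded above and the threshold parameter exceeds every observable cost, and the zero-temperature error is exponentially small in the population size if the noise has full support. For Gaussian noise and a constant mutation probability at most 1/2, we find the worst-case critical exponent of the population size, among populations of up to half the search space.

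## 1. Introduction

In many optimization problems the cost of a solution comes from a simulation or a measurement, and two evaluations of the same solution disagree. Evolutionary algorithms are often used in this situation, in the hope that a population will absorb the errors. We examine this hope for the simulated evolution algorithms of François [8]. With noisy costs, they run informally as follows.

- A cost function $f$ with a unique minimum $a^*$ is given on a set of $N$ points, and a population of $n$ trial solutions is maintained.
- Each member is evaluated with an independent additive error. The member that looks best is the *leader*.
- Each place in the next generation receives a newly sampled solution with probability $p$, and a copy of the leader otherwise.
- The old evaluations are discarded and the procedure is repeated.

The main result of [8], Theorem 3.2 there, treats exact costs. It states that, for every $n\ge2$, the stationary distribution concentrates on $(a^*,\dots,a^*)$ as a temperature $\epsilon$, which controls $p$, tends to zero. The proof uses the Freidlin–Wentzell theory [11], which Cerf had applied to genetic algorithms [4]. François later allowed mutations along the edges of a graph, and obtained concentration and cooling schedules for large enough populations [9, 10], again with exact costs. The conclusion of [8] reports good experimental behavior under Gaussian noise, without proof, and leaves open the comparison of its algorithms.

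We extend the concentration theorem to noisy costs and find that noise separates these algorithms.

- When $p$ is constant, Theorem 3.1 bounds the probability of a wrong leader for every noise law, at finite values of all parameters. Theorem 3.2 characterizes the noise laws for which its equilibrium value vanishes on every problem as $n\to\infty$. Both results also cover mutation on a graph.
- When $p$ depends on the observed cost, Theorem 3.3 gives concentration however heavy the lower tail is. It assumes that the noise is suitably bounded above, or that it has full support and $n$ is large.
- For Gaussian noise and constant $p\le1/2$, Theorem 3.4 gives the worst-case critical exponent of $n$ in the range $n\le N/2$. For the basic algorithm, Theorem 3.5 exhibits a Gibbs distribution in the limit $\epsilon\to0$ followed by $n\to\infty$.

With zero noise, Theorems 3.1 and 3.3 give back the theorem of [8] with explicit error bounds.

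To our knowledge, the stationary distributions of these algorithms have not been analyzed under noise. Nakama [16] showed that genetic algorithms with finitely valued noise eventually find an optimum. Running time analyses on benchmark functions show that populations help against noise [1, 5, 13] and that the tail of the noise matters [12]. Li [15] interprets evaluation noise as a temperature and discusses the effect of its tail on best-of-$n$ selection.

Several of our tools are borrowed. The tail condition is Gnedenko's criterion for the law of large numbers for sample extremes [14]. Comparing exits from the optimum with returns to it is the idea of Theorem 3.1 of [8] and of Ellison's radius–coradius theorem [7]. The mechanism behind Theorem 3.3 is related to state-dependent mutations [2] and to the stochastic ruler method [17].

## 2. The Markov chain approach

Let $E$ have $N\ge2$ points and let $f:E\to\mathbb R$ have a unique minimal point $a^*$. We set

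$$\delta=\min_{a\ne a^*}f(a)-f_{\min},\qquad R=f_{\max}-f_{\min}.$$

We call $f$ a *needle* if $R=\delta$. A population is an element $x$ of $E^n$, with $n\ge2$. As in [8], $[x]$ is the set of its members and $(a)$ is the uniform population $(a,\dots,a)$.

The noise $\xi$ is a real random variable with distribution function $F$, and every evaluation uses a fresh copy of it. The minimum of $k$ copies is denoted by $M_k$, with $M_0=+\infty$. Given $X_t=x$, one generation consists of the following steps.

1. Observe $Y_i=f(x_i)+\xi_i$ for $1\le i\le n$. The index $j$ with the smallest value *wins*, ties being broken by independent uniform labels. Set $L_t=x_j$ and $Y_*=Y_j$.
2. Put each index independently in a set $I$ with probability $p$.
3. For $i\in I$, sample the mutants $y_i$ independently. For $i\notin I$, set $y_i=L_t$.
4. Set $X_{t+1}=y$.

Let $\epsilon>0$ and $\lambda>f_{\max}$. The mutation probability is either *constant*, $p=e^{-1/\epsilon}$, or *adaptive*,

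$$p=\varphi(Y_*),\qquad \varphi(z)=\min\{1,e^{-(\lambda-z)/\epsilon}\}.$$

Call a point *admissible* if it lies outside $[x]$. If $[x]=E$, which requires $n\ge N$ and is not covered in [8], we declare all points except $L_t$ admissible. There are three sampling rules.

- *Uniform.* The mutant is a uniformly chosen admissible point.
- *Rejection.* Uniform admissible points $b$ are proposed until one is accepted. Each proposal is evaluated with fresh noise and accepted with probability $\exp(-(f(b)+\xi-Y_i)^+/\epsilon)$.
- *Graph.* The mutant has law $q(x_i,\cdot)$, where $q$ is an irreducible stochastic matrix with zero diagonal. We write $\kappa$ for its smallest positive entry and $D$ for the largest graph distance from a point to $a^*$.

These choices define six algorithms.

| | uniform | rejection | graph |
|---|---|---|---|
| constant $p$ | Algorithm 1 | Algorithm 2 | Algorithm 5 |
| adaptive $p$ | Algorithm 3 | Algorithm 4 | Algorithm 6 |

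For $\xi=0$, Algorithms 1 to 4 are those of [8]. Algorithm 5 is modeled on [9, 10].

Under the rejection rule, the law of a mutant is proportional to the mean acceptance probability, which is nonincreasing in $f(b)$. Also, the leader is never admissible. Hence, in Algorithms 1 to 4, whatever the observed values,

$$\text{if $a^*$ is admissible, each mutant equals $a^*$ with probability at least } \frac1{N-1}. \tag{2.1}$$

In all cases $(X_t)$ is a Markov chain. We let $\pi$ be any of its stationary distributions and set

$$\mathrm{err}=\mathrm P_\pi(L_0\ne a^*).$$

Clearly $\mathrm{err}\le1-\pi((a^*))$. For constant $p$ we also have

$$\pi((a^*))\ge(1-\mathrm{err})(1-p)^n. \tag{2.2}$$

We often use *balance*: in a given step, a stationary process is as likely to enter a set as to leave it.

Two functions describe noisy selection. Consider $n$ individuals, each marked independently with probability $u$, where marked individuals cost $f_{\min}$ and the others cost $f_{\min}+\delta$. Let $h(u)$ be the probability that the winner is marked. Comparison with equal costs gives $h(u)\ge u$.

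Next, let $r_k(\Delta)$ be the probability that an individual of cost $-\Delta$ wins against $k$ individuals of cost $0$. It is nondecreasing in $\Delta$ and nonincreasing in $k$. With $\xi$ independent of $M_k$,

$$\mathrm P(\xi<M_k+\Delta)\le r_k(\Delta)\le \mathbf E\,F(M_k+\Delta). \tag{2.3}$$

Finally, for constant $p$, let $K$ be binomial with parameters $n-1$ and $1-p$. It counts the copies of the leader that a given mutant faces. If $p\le1/2$, then $K+1$ dominates a binomial variable with parameters $n$ and $1/2$, so Hoeffding's inequality gives

$$\mathrm P(K+1<n/4)\le e^{-n/8}. \tag{2.4}$$

## 3. The statistical mechanics perspective

With exact costs, the leader $a^*$ is lost only when all $n$ individuals mutate at once. With noise, a single lucky mutant may be enough. Counting mutations, as the communication costs of [8] do, then no longer singles out $a^*$, and the probabilities of winning must be taken into account.

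Let $\omega$ be the supremum of the conditional probability that $L_{t+1}\ne a^*$, over all histories with $L_t=a^*$. The following estimate is proved in the Appendix.

**Theorem 3.1.** *Set $(m,u)=(2,\,p/(N-1))$ for Algorithms 1 and 2, and $(m,u)=(D+1,\,(1-p)(p\kappa)^D)$ for Algorithm 5. For every noise law, all $\epsilon$, $n$, $t$, and every initial population,*

$$\mathrm P(L_t\ne a^*)\le(1-h(u))^{\lfloor t/m\rfloor}+\frac{m\,\omega}{h(u)}. \tag{3.1}$$

*In particular, $\mathrm{err}\le m\omega/h(u)$. Moreover,*

$$\omega\le1-h(1-p)\le np\,\mathbf E\,r_K(-\delta). \tag{3.2}$$

Without noise, $1-h(1-p)=p^n$, so that $\mathrm{err}\le mp^n/u$. By (2.2), $\pi((a^*))\to1$ as $\epsilon\to0$ for every $n\ge2$ in Algorithms 1 and 2, as in [8]. The same follows for $n>D$ in Algorithm 5, a condition of the kind found in [9].

We turn to general noise. Gnedenko's condition reads

$$\xi\text{ is bounded below, or }\ \lim_{z\to-\infty}\frac{F(z-\Delta)}{F(z)}=0\ \text{ for every }\Delta>0. \tag{G}$$

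**Theorem 3.2. (Concentration with a constant mutation probability).**

*(a) Assume (G), and fix $E$, $f$, and $\epsilon_0>0$. For Algorithms 1 and 2,*

$$\lim_{n\to\infty}\ \sup_{0<\epsilon\le\epsilon_0}\mathrm{err}=0.$$

*For Algorithm 5, $\mathrm{err}\to0$ as $n\to\infty$ for every fixed $\epsilon$ and $q$.*

*(b) If (G) fails, there is an $R_0>0$, depending only on $F$, with the following property. For every problem with $R\le R_0$ and every $\epsilon$, Algorithms 1, 2, and 5 satisfy $\limsup_{n\to\infty}\mathrm{err}>0$.*

*(c) Suppose that $F>0$ everywhere and $\liminf_{z\to-\infty}F(z-1)/F(z)>0$. Then, for every problem, Algorithms 1 and 2 satisfy $\inf_{n,\epsilon}\mathrm{err}>0$.*

Thus (G) is necessary and sufficient for concentration on all problems at fixed $\epsilon$. Gaussian noise satisfies (G). Laplace, logistic, and Cauchy noise fall under (c), where no tuning of the parameters gives concentration.

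*Proof.* (a) Fix $\theta>0$. There is a $z_0$ with $F(z_0)>0$ such that

$$F(z-\delta)\le\theta F(z-\delta/2)\qquad\text{for all }z\le z_0.$$

If $\xi$ is bounded below, take its essential infimum plus $\delta/2$. Otherwise use the limit in (G).

By symmetry, $\mathbf E\,F(M_k-\delta/2)\le\mathrm P(\xi<M_k)\le1/(k+1)$. Splitting (2.3) according to whether $M_k\le z_0$, we get

$$r_k(-\delta)\le\frac{\theta}{k+1}+(1-F(z_0))^k.$$

Since $\mathbf E[1/(K+1)]\le1/(n(1-p))$, inequality (3.2) yields

$$\frac\omega p\le\frac\theta{1-p}+n\big(1-(1-p)F(z_0)\big)^{n-1}.$$

As $\theta$ is arbitrary, $\omega/p\to0$ uniformly for $\epsilon\le\epsilon_0$. Now $\mathrm{err}\le m(p/u)(\omega/p)$. The ratio $p/u$ equals $N-1$ in Algorithms 1 and 2, and does not depend on $n$ in Algorithm 5.

(b) There are $R_0,c>0$ and $z_k\to-\infty$ such that $F(z_k-R_0)\ge cF(z_k)>0$. Take $n=\lceil1/F(z_k)\rceil$. Let $A_i$ be the event that $\xi_i\le z_k-R_0$ and $\xi_j>z_k$ for all $j\neq i$. These events are disjoint and independent of the population being evaluated. For large $k$,

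$$n\,\mathrm P(A_i)\ge c\,(1-F(z_k))^{n-1}\ge c/3.$$

If $R\le R_0$, index $i$ wins on $A_i$.

In equilibrium, individual $i$ differs from $a^*$ with probability at least $p(1-p)(1-\mathrm{err})$. Indeed, when the leader is $a^*$, it suffices that $i$ mutates in Algorithms 1 and 2, or that $i$ copies the leader and then mutates in Algorithm 5. Therefore

$$\mathrm{err}\ge\frac c3\,p(1-p)(1-\mathrm{err})$$

along a sequence of population sizes tending to infinity.

(c) The hypothesis implies that $c=\inf_zF(z-2R-1)/F(z)$ is positive. By (2.3),

$$r_{n-1}(-R)\ge\mathbf E\,F(M_{n-1}-R-1)\ge c\,r_{n-1}(R).$$

In any population, each index wins with a probability between $r_{n-1}(-R)$ and $r_{n-1}(R)$. In Algorithms 1 and 2, the leader changes exactly when a mutant wins. Balance for the event $\{L_t=a^*\}$ thus gives

$$(1-\mathrm{err})\,np\,r_{n-1}(-R)\le\mathrm{err}\;np\,r_{n-1}(R).$$

Hence $\mathrm{err}\ge c/(1+c)$. ∎

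The adaptive algorithms can avoid this obstruction, because they use the best observed value as well as the identity of the winner. Set

$$\Psi(z)=\mathbf E\big[1-(1-\varphi(z+M_n))^n\big],\qquad s=1-\Psi(f_{\max}),\qquad T(z)=\mathrm P(\xi\ge\lambda-z).$$

The function $\Psi$ is positive and nondecreasing, and $\Psi(f(a))$ is the probability of at least one mutation from $(a)$.

**Theorem 3.3. (Concentration with an adaptive mutation probability).** *For Algorithms 3 and 4, every noise law, and all parameters such that $s>0$,*

$$1-\pi((a^*))\le\frac{4nN}{s^2}\,\frac{\Psi(f_{\min})}{\Psi(f_{\min}+\delta)}. \tag{3.3}$$

*(a) Suppose that $\xi\le B$ almost surely and $\lambda>f_{\max}+B$. For every $n\ge2$, Algorithms 3 and 4 satisfy*

$$1-\pi((a^*))\le(4nN+o(1))\,e^{-\delta/\epsilon}\qquad\text{as }\epsilon\to0.$$

*(b) Suppose that the support of $\xi$ is $\mathbb R$, so that $\rho=T(f_{\min})/T(f_{\min}+\delta)$ lies in $(0,1)$. Algorithms 3 and 4 satisfy*

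$$\limsup_{\epsilon\to0}\big(1-\pi((a^*))\big)\le\frac{4nN\rho^n}{(1-T(f_{\max}))^2}.$$

*For Algorithm 6, with $E$, $f$, $q$, and $\lambda$ fixed, the left side is at most $(\rho+o(1))^n$ as $n\to\infty$.*

*(c) Under the hypothesis of (b), for a needle and $n<N$, Algorithm 3 satisfies*

$$\limsup_{\epsilon\to0}\pi((a^*))\le\frac{n}{(N-n)\rho^n}.$$

With $\xi=0$, part (a) is the result of [8] for Algorithms 3 and 4. Parts (b) and (c) show that, on needles with fixed values and fixed $\lambda$, the critical population size of Algorithm 3 at zero temperature is asymptotic to $\log N/\log(1/\rho)$.

*Proof.* Write $\Psi_0=\Psi(f_{\min})$, $\Psi_1=\Psi(f_{\min}+\delta)$, and $J(a)=\pi((a))\Psi(f(a))$. Leaving $(b)$ requires a mutation. By balance, the probability of entering $(b)$ in a given step is at most $J(b)$, and so

$$\mathrm P_\pi\big(X_0\ne(b),\,X_2=(b)\big)\le2J(b). \tag{3.4}$$

Suppose that $\sum_{a\ne a^*}J(a)\le\Gamma J(a^*)$ for some $\Gamma$. Since $J(a^*)\le\Psi_0$, the uniform populations other than $(a^*)$ have total mass at most $\Gamma\Psi_0/\Psi_1$.

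From any population we have $Y_*\le f_{\max}+\min_i\xi_i$. With probability at least $s$, there is therefore no mutation and the next population is uniform. By balance, the nonuniform populations have total mass at most $\sum_aJ(a)/s\le(1+\Gamma)\Psi_0/s$. Adding the two bounds gives

$$1-\pi((a^*))\le\frac{2\Gamma+1}{s}\,\frac{\Psi_0}{\Psi_1}. \tag{3.5}$$

Consider Algorithm 3 or 4 started from $(a)$, with $a\ne a^*$. By (2.1), with probability at least $\Psi(f(a))/(N-1)$ there is a mutant and the first one equals $a^*$. At the next evaluation, this individual has the smallest noise, with ties broken by labels, with probability $1/n$. By exchangeability, this event is independent of the value of the smallest noise. When it occurs, the leader is $a^*$, and no mutation follows with probability $1-\Psi_0\ge s$. Thus

$$\mathrm P_\pi\big(X_0=(a),\,X_2=(a^*)\big)\ge\frac{s\,J(a)}{n(N-1)}.$$

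Summing over $a$ and using (3.4), we may take $\Gamma=2n(N-1)/s$. Then (3.5) gives (3.3).

(a) For $z\le f_{\max}$, the variable $\varphi(z+M_n)=e^{(z+M_n-\lambda)/\epsilon}$ tends to zero uniformly as $\epsilon\to0$. Hence $s\to1$ and

$$\Psi(z)\sim n\,e^{(z-\lambda)/\epsilon}\,\mathbf E\,e^{M_n/\epsilon}.$$

It follows that $\Psi_0/\Psi_1\sim e^{-\delta/\epsilon}$.

(b) As $\epsilon\to0$, $\varphi$ tends to the indicator of $[\lambda,\infty)$, so $\Psi(z)\to T(z)^n$. Therefore $\Psi_0/\Psi_1\to\rho^n$ and $\lim s\ge1-T(f_{\max})>0$. This settles Algorithms 3 and 4.

For Algorithm 6, fix $z<0$ and set $c_n=F(z-R)(1-F(z))^{n-1}$. Let $q(a,b)>0$. From $(a)$, with probability at least $\kappa\Psi(f(a))$ there is a mutant and the first one equals $b$. With probability $c_n$, its noise is at most $z-R$ and all other noises exceed $z$. It then wins with $Y_*\le f_{\min}+z<\lambda$, so for small $\epsilon$ no mutation follows with probability at least $2/3$.

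By (3.4), $J(a)\le3J(b)/(\kappa c_n)$. Following shortest paths to $a^*$, we may take $\Gamma=N(3/(\kappa c_n))^D$ in (3.5). This gives

$$\limsup_{n\to\infty}\Big(\limsup_{\epsilon\to0}\big(1-\pi((a^*))\big)\Big)^{1/n}\le\frac{\rho}{(1-F(z))^D}.$$

Now let $z\to-\infty$.

(c) From $(a^*)$, the point $a^*$ disappears with probability $\mathbf E[\varphi(f_{\min}+M_n)^n]$, which tends to $T(f_{\min})^n$. From a population without $a^*$, it appears with probability at most $n\Psi_1/(N-n)$. Balance gives

$$\pi((a^*))\,\mathbf E[\varphi(f_{\min}+M_n)^n]\le\frac{n\Psi_1}{N-n},$$

and we let $\epsilon\to0$. ∎

We return to constant $p$ and ask how large the population must be when the search space is large. In the next two theorems, the noise is centered Gaussian with variance $\sigma^2>0$. The scaling of $\delta/\sigma$ is the one used in sparse signal detection [6].

**Theorem 3.4. (Critical population size).** *Consider Algorithm 1 or 2 with Gaussian noise, along a sequence of problems and parameters such that*

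$$N\to\infty,\qquad n\le N/2,\qquad\frac{\log n}{\log N}\to\alpha,\qquad\frac{\delta^2}{2\sigma^2\log N}\to v\in[0,\infty).$$

*Set $\gamma=(\sqrt\alpha+\sqrt v)^2-\big((\sqrt\alpha-\sqrt v)^+\big)^2$.*

*(a) If $\alpha>0$ and $p\le1/2$, then $\mathrm{err}\le N^{1-\gamma+o(1)}$.*

*(b) If the cost functions are needles, then $\mathrm{err}/(1-\mathrm{err})\ge N^{1-\gamma+o(1)}$, whatever the values of $p$.*

For $0<v\le1$, the equation $\gamma=1$ has the solution

$$\alpha_c(v)=\begin{cases}1/(16v),&v\le1/4,\\ (1-\sqrt v)^2,&1/4\le v\le1.\end{cases}$$

If $\alpha>\alpha_c$ and $p\le1/2$, the error tends to zero on every problem. If $\alpha<\alpha_c$, it tends to one on needles. For $v\ge1$, every $\alpha>0$ suffices when $p\le1/2$. For $v<1/16$, no population size $n\le N/2$ succeeds on needles.

*Proof.* The Appendix shows that, if $\log k/\log N\to\alpha>0$, then

$$r_k(\pm\delta)=N^{-((\sqrt\alpha\mp\sqrt v)^+)^2+o(1)}, \tag{3.6}$$

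and that the lower bound in (3.6) also holds for $\alpha=0$ and $k\ge1$.

(a) By (3.2) and (2.4),

$$\omega\le np\,\big(r_{\lceil n/4\rceil-1}(-\delta)+e^{-n/8}\big).$$

With $u=p/(N-1)$ we have $nu\le1/2$. The event that exactly one individual is marked gives

$$h(u)\ge nu(1-u)^{n-1}r_{n-1}(\delta)\ge\frac{np}{2N}\,r_{n-1}(\delta).$$

Since $e^{-n/8}$ is smaller than every power of $N$, Theorem 3.1 and (3.6) give the claim.

(b) The leader $a^*$ is lost with probability at least $np\,r_{n-1}(-\delta)$. Since $n<N$, the leader can change to $a^*$ only from a population $x$ with $a^*\notin[x]$. Such populations have total mass at most $\mathrm{err}$.

From such an $x$, we claim that a given mutant $y_i$ equals $a^*$ with probability at most

$$g=\frac{\log(N-n)}{N-n-1}=N^{-1+o(1)}.$$

In Algorithm 1, this probability is at most $1/(N-n)\le g$. In Algorithm 2, at least $N-n-1$ admissible points have the same cost as $x_i$. Given $\xi_i$, each of them is accepted, when proposed, with probability at least $U=F(\xi_i)$. The variable $U$ is uniform on $[0,1]$, so the probability in question is at most

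$$\mathbf E\,\frac1{1+(N-n-1)U}=g.$$

A mutant equal to $a^*$ wins with probability at most $r_{n-1}(\delta)$. Balance yields

$$(1-\mathrm{err})\,np\,r_{n-1}(-\delta)\le\mathrm{err}\;np\,g\,r_{n-1}(\delta).$$

We conclude by (3.6), using $r_{n-1}(\delta)\le1$ when $\alpha=0$. ∎

For a general cost function, the population size acts as an inverse temperature. Let $Z_k$ be the maximum of $k$ independent standard Gaussian variables, and set $\zeta_k=\mathbf EZ_k$. We use the classical facts that $\zeta_k-\sqrt{2\log k}\to0$ and that $Z_k-\zeta_k\to0$ in probability. Since the maximum is a 1-Lipschitz function, Gaussian concentration [3, Theorem 5.5] gives

$$\mathbf E\,e^{w(Z_k-\zeta_k)}\le e^{w^2/2}\qquad\text{for all }w\in\mathbb R. \tag{3.7}$$

We also use the tree formula [11, Chapter 6, Lemma 3.1]. In an irreducible finite chain, the stationary mass of a state is proportional to the sum, over spanning trees directed toward that state, of the products of the transition probabilities along the edges.

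**Theorem 3.5. (Gibbs weights).** *Let the noise be Gaussian.*

*(a) For Algorithm 1 with $n\le N/2$ and $p\le1/2$,*

$$\mathrm{err}\le16\sum_{a\ne a^*}\exp\Big(-\frac{\zeta_{\lceil n/4\rceil}}\sigma\,(f(a)-f_{\min})\Big)+4nNe^{-n/8}.$$

*(b) Fix $E$, $f$, and $\sigma$. For Algorithm 1, or Algorithm 5 with a fixed symmetric $q$, the limits $\mu_n(a)=\lim_{\epsilon\to0}\pi((a))$ exist, are positive, and sum to one. As $n\to\infty$,*

$$\mu_n(a)=(1+o(1))\exp\Big(-\frac{2\sqrt{2\log n}}\sigma\,(f(a)-f_{\min})\Big).$$

*Proof.* Let $\Phi$ be the standard Gaussian distribution function. Reversing the signs of the noise variables, we have

$$r_{k-1}(\sigma w)=\int\Phi'(z-w)\,\Phi(z)^{k-1}\,dz=\frac1k\,e^{-w^2/2}\,\mathbf E\,e^{wZ_k}. \tag{3.8}$$

(a) By (3.7) and (3.8), $r_{k-1}(-\Delta)\le k^{-1}e^{-\zeta_k\Delta/\sigma}$. A mutant equals a given point with probability at most $1/(N-n)\le2/N$, and it must beat the $K$ copies of the leader. By (2.4) and the monotonicity of $\zeta_k$,

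$$\omega\le\frac{2np}N\sum_{a\ne a^*}\Big(\frac4n\,e^{-\zeta_{\lceil n/4\rceil}(f(a)-f_{\min})/\sigma}+e^{-n/8}\Big).$$

Theorem 3.1 gives $\mathrm{err}\le2N\omega/p$, and the claim follows.

(b) For Algorithm 1, set $q(a,b)=1/(N-1)$ when $a\ne b$. A generation without mutation produces a uniform population, so the nonuniform populations have mass at most $np$.

Watch the chain only at its visits to uniform populations. The restriction of $\pi$ is invariant for this chain. For $b\ne a$, its transition probability from $(a)$ to $(b)$ is

$$np\,q(a,b)\,r_{n-1}(f(a)-f(b))+O(p^2),$$

because an excursion contains two or more mutations with probability $O(p^2)$. Hence $\mu_n$ exists and is given by the tree formula with edge weights $q(a,b)\,r_{n-1}(f(a)-f(b))$. These weights form an irreducible graph, so $\mu_n$ is positive.

Set $\beta=\sqrt{2\log n}/\sigma$. By (3.7), the variables $e^{w(Z_n-\zeta_n)}$ are bounded in $L^2$, so their means tend to one. By (3.8), the edge weights are

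$$(1+o(1))\,\frac{q(a,b)}n\,\exp\Big(\beta(f(a)-f(b))-\frac{(f(a)-f(b))^2}{2\sigma^2}\Big).$$

Without the factors $1+o(1)$, they are reversible with respect to $e^{-2\beta f}$. These factors change each tree sum only by a factor $1+o(1)$. Finally, $\sum_ae^{-2\beta(f(a)-f_{\min})}\to1$. ∎

### Comments

By Theorem 3.5(b), the conclusion of [8] fails for Algorithm 1 under Gaussian noise at every fixed $n$. It is restored as $n\to\infty$, with the effective temperature $\sigma/(2\sqrt{2\log n})$.

Structured problems can need far smaller populations than needles. Let $E=\{0,1\}^l$, fix $\sigma$, and suppose that $f(a)-f_{\min}$ is at least the Hamming distance from $a$ to $a^*$. The sum in Theorem 3.5(a) is then at most $(1+e^{-\zeta_{\lceil n/4\rceil}/\sigma})^l-1$. With $n=\lceil\exp(\sigma^2\log^2l)\rceil$, the error of Algorithm 1 tends to zero as $l\to\infty$, uniformly for $p\le1/2$.

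The uniformity in $\epsilon$ in Theorem 3.2(a) cannot be extended to all graphs. Run Algorithm 5 with the simple random walk on the path $0,1,2,3,4$, with respective costs $0,\ 3/4,\ 3/2,\ 10,\ 1/4$. Let the noise be uniform on $[0,1]$, fix $n\ge3$, and watch the chain on uniform populations.

- The transitions $0\to1$, $1\to2$, and $3\to4$ have probability of order $p$.
- The transition $2\to4$ has probability at least a constant times $p^2$.
- Every transition out of $4$ has probability $O(p^3)$. Indeed, either all individuals must mutate at once, or one of them must travel to $0$ or $1$.

A tree directed toward $4$ thus has weight at least a constant times $p^5$. Since every transition between distinct states is $O(p)$, trees with any other root have weight $O(p^6)$. Hence $\pi((4))\to1$ as $\epsilon\to0$ for every $n\ge3$, although $a^*=0$ and (G) holds.

## 4. Conclusion

The concentration theorem of [8] extends to noisy costs in two ways. With a constant mutation probability, large populations give concentration on every problem exactly when Gnedenko's condition holds. With the adaptive probability, the lower tail may be arbitrarily heavy, provided that the noise satisfies the hypotheses of Theorem 3.3(a) or (b).

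This gives a comparison of the four original algorithms. Take Gaussian noise of fixed variance and needles with fixed values, and let $N\to\infty$. The error of Algorithms 1 and 2 tends to one for every choice of $\epsilon$ and $n\le N/2$. With $\lambda$ fixed, that of Algorithms 3 and 4 tends to zero when $n$ is a suitable multiple of $\log N$ and $\epsilon$ is small enough.

The comparison concerns equilibrium. In Theorem 3.3(b), the mean wait for a mutation at zero temperature is exponential in $n$, and we have not optimized the number of evaluations. We have also assumed throughout that the law of the error does not depend on the solution evaluated.

## Appendix

*Proof of Theorem 3.1.* We begin with a comparison. Suppose that $G_1,\dots,G_n$ are independent events of probability at least $u$, and that individual $i$ equals $a^*$ on $G_i$. Suppose also that the population is evaluated with noise and labels independent of the population and of these events. Then the leader is $a^*$ with probability at least $h(u)$.

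To see this, thin the events independently to probability exactly $u$, and mark $i$ when its thinned event occurs. Use the same noise and labels in the contest that defines $h$. In the real population, every individual different from $a^*$ is unmarked and costs at least $f_{\min}+\delta$. A marked winner of the contest therefore beats all such individuals, and the real leader is $a^*$.

We apply this comparison conditionally on the history up to the choice of $L_t$. If $L_t=a^*$, the events $G_i=\{i\notin I\}$ give $\omega\le1-h(1-p)$. In the contest that defines $h(1-p)$, a given individual is unmarked with probability $p$, and to win it must then beat $K$ marked individuals. This proves (3.2).

Next suppose that $L_t\ne a^*$. We show that one of $L_{t+1},\dots,L_{t+m}$ equals $a^*$ with probability at least $h(u)$.

In Algorithms 1 and 2, if $a^*$ is admissible, take $G_i=\{i\in I,\ y_i=a^*\}$ and use (2.1). If it is not admissible, it is absent from $X_{t+1}$. It is then admissible at time $t+1$, and the same argument applies one step later.

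In Algorithm 5, attach to each generation and each index an independent mutation coin, and an independent random map of $E$ that sends each $a$ to a point of law $q(a,\cdot)$. Fix a shortest path from $L_t$ to $a^*$, of length $k\le D$. Let $G_i$ be the event that individual $i$ first copies $L_t$ and then follows this path by $k$ successive mutations. These events depend on disjoint families of coins and maps, and each has probability at least $(1-p)(p\kappa)^D$. The comparison applies at time $t+1+k\le t+m$.

Finally, set $e_t=\mathrm P(L_t\ne a^*)$. If $L_{t+m}\neq a^*$, then either the leader differs from $a^*$ at all times from $t$ to $t+m$, or it leaves $a^*$ during one of these $m$ steps. Thus

$$e_{t+m}\le(1-h(u))\,e_t+m\omega.$$

Iteration gives (3.1). Starting from $\pi$ and letting $t\to\infty$ gives the bound on $\mathrm{err}$. ∎

*Proof of (3.6).* Rescale so that $\sigma=1$, and set $\ell=\sqrt{2\log N}$, so that $\delta/\ell\to\sqrt v$. We have $r_k(\Delta)=\mathbf E\,\Phi(M_k+\Delta)$, and $\Phi(-z\ell)=N^{-(z^+)^2+o(1)}$ locally uniformly in $z$.

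Fix $\eta>0$. The probability that $M_k\le-(\sqrt\alpha+\eta)\ell$ is at most $k\,\Phi(-(\sqrt\alpha+\eta)\ell)$, which tends to zero, also when $\alpha=0$. Hence, for large $N$,

$$r_k(\Delta)\ge\tfrac12\,\Phi\big(\Delta-(\sqrt\alpha+\eta)\ell\big).$$

If $0<\eta<\sqrt\alpha$, then

$$r_k(\Delta)\le\Phi\big(\Delta-(\sqrt\alpha-\eta)\ell\big)+\exp\big(-k\,\Phi(-(\sqrt\alpha-\eta)\ell)\big).$$

The last term equals $\exp(-N^{\alpha-(\sqrt\alpha-\eta)^2+o(1)})$ and is smaller than every power of $N$. Take $\Delta=\pm\delta$, let $N\to\infty$, and then let $\eta\to0$. ∎

## References

[1] D. Antipov, B. Doerr, and A. Ivanova, "Already Moderate Population Sizes Provably Yield Strong Robustness to Noise," arXiv:2404.02090 (2024).

[2] J. Bergin and B. L. Lipman, "Evolution with State-Dependent Mutations," *Econometrica*, **64** (1996) 943–956.

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, Oxford, 2013).

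[4] R. Cerf, "The Dynamics of Mutation-Selection Algorithms with Large Population Sizes," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **32** (1996) 455–508.

[5] D.-C. Dang and P. K. Lehre, "Efficient Optimisation of Noisy Fitness Functions with Population-Based Evolutionary Algorithms," in *Foundations of Genetic Algorithms XIII* (ACM, 2015).

[6] D. Donoho and J. Jin, "Higher Criticism for Detecting Sparse Heterogeneous Mixtures," *Annals of Statistics*, **32** (2004) 962–994.

[7] G. Ellison, "Basins of Attraction, Long-Run Stochastic Stability, and the Speed of Step-by-Step Evolution," *Review of Economic Studies*, **67** (2000) 17–45.

[8] O. François, "Convergence in Simulated Evolution Algorithms," *Complex Systems*, **10** (1996) 311–319.

[9] O. François, "An Evolutionary Strategy for Global Minimization and Its Markov Chain Analysis," *IEEE Transactions on Evolutionary Computation*, **2** (1998) 77–90.

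[10] O. François, "Global Optimization with Exploration/Selection Algorithms and Simulated Annealing," *Annals of Applied Probability*, **12** (2002) 248–271.

[11] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer-Verlag, New York, 1984).

[12] T. Friedrich, T. Kötzing, M. S. Krejca, and A. M. Sutton, "Graceful Scaling on Uniform versus Steep-Tailed Noise," in *Parallel Problem Solving from Nature XIV* (Springer, 2016).

[13] C. Gießen and T. Kötzing, "Robustness of Populations in Stochastic Environments," *Algorithmica*, **75** (2016) 462–489.

[14] B. Gnedenko, "Sur la distribution limite du terme maximum d'une série aléatoire," *Annals of Mathematics*, **44** (1943) 423–453.

[15] X. Li, "Verifier Noise Is a Temperature: Testing Tilt Predictions in Finite-Budget LLM-Guided Search," arXiv:2611.09699 (2026).

[16] T. Nakama, "Markov Chain Analysis of Genetic Algorithms Applied to Fitness Functions Perturbed by Multiple Sources of Additive Noise," in *Software Engineering, Artificial Intelligence, Networking and Parallel/Distributed Computing* (Springer, Berlin, 2008).

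[17] D. Yan and H. Mukai, "Stochastic Discrete Optimization," *SIAM Journal on Control and Optimization*, **30** (1992) 594–612.
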